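\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fC}{\mathfrak{C}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\vol}{vol}
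\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Safe and Stable Filters with a Near-Maximal Region of Attraction\\ under Relaxed Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct safety and stability filters for control-affine systems on $\R^n$ with a closed convex input set. The data are a proper Control Lyapunov Function (CLF) and a Control Barrier Function (CBF) with regular boundary that satisfy the relaxed compatibility condition of Wang, Margellos and Papachristodoulou. Under this condition, convergence was known on sublevel sets of the CLF that avoid the boundary of the safe set. Let $\cD$ be the set of states that some open-loop input steers to the origin through the interior of the safe set without increasing the CLF. No feedback obeying the same restrictions attracts more than $\cD$. We show that a filter that is locally Lipschitz on the closed safe set attracts any given compact part of $\cD$, up to arbitrarily small volume. If Lipschitz continuity is required only in the interior, almost global convergence is achievable exactly when $\cD$ has full measure in the safe set. When $\cD$ is the whole interior, the non-convergent states can even be confined to Hausdorff dimension $n-1$, and this bound is sharp. These guarantees hold for every locally Lipschitz nominal controller, and the non-convergent trajectories are safe as well. The offline part of the filter is obtained by an existence proof. For unconstrained inputs, we give it in closed form under an additional divergence condition.
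\end{abstract}

\section{Introduction}

A filter modifies a nominal controller so that the state stays in a safe set and converges to an operating point. The usual design places a Control Lyapunov Function (CLF) $V$ and a Control Barrier Function (CBF) $b$ in the constraints of a quadratic program \cite{ames}. The two constraints may conflict. The closed loop can then have undesired equilibria, some of them asymptotically stable \cite{reis,tan}.

Wang, Margellos and Papachristodoulou \cite{wmp} introduced \emph{relaxed compatibility}. It asks for a Lipschitz controller with $\dot b\ge0$ and $\dot V\le0$ on the boundary of $\cB=\{b\ge0\}$. Unlike strict compatibility, it can hold in the presence of bounded obstacles \cite{braun,converse}. For unconstrained inputs, they obtain a feasible filter under which $V$ decreases in $\mathrm{Int}(\cB)$, and which is locally Lipschitz there under mild conditions. Its certified region of attraction (ROA) is a sublevel set of $V$ that does not meet $\partial\cB$. The guarantee therefore ends at the first contact with an obstacle.

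Larger regions have been obtained under other hypotheses. In \cite{mestres}, the sublevel set may meet $\partial\cB$, but must contain no incompatible point. The whole safe set, or its interior, is covered under strict compatibility \cite{quartz,ong} or when a suitable function of $(V,b)$ is a Lyapunov--barrier function \cite{krstic}. Both are impossible around a bounded obstacle. The maximal safe domain is characterized in \cite{meng} under a compatibility assumption, with feedback that may be discontinuous. For particular dynamics and geometries, navigation functions \cite{kr} give almost global convergence, and reshaping the CLF makes boundary equilibria unstable \cite{reis2}. Without state constraints, asymptotic controllability yields feedback that is continuous off a null set \cite{rifford02} and, for driftless systems, smooth almost globally stabilizing feedback \cite{rifford05}.

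In this work, we determine how large the ROA can be made under relaxed compatibility. We allow drift, underactuation and any closed convex input set. We assume Lipschitz data, a proper CLF and a regular boundary (Assumption~\ref{ass}). The benchmark is the set $\cD$ of states that can be steered to the origin in open loop, within $\mathrm{Int}(\cB)$ and without increasing $V$. There are two main results.
\begin{itemize}
\item A filter that is locally Lipschitz on all of $\cB$ attracts any given compact subset of $\cD$, up to arbitrarily small volume, together with the region certified in \cite{wmp} (Theorem~\ref{th:roa}).
\item There is a filter, locally Lipschitz on $\mathrm{Int}(\cB)$, with the following property for every $s>n-1$: its non-convergent states have zero $s$-dimensional Hausdorff measure if and only if $\mathrm{Int}(\cB)\setminus\cD$ does (Theorem~\ref{th:dim}). The case $s=n$ characterizes almost global convergence with $V$ decreasing.
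\end{itemize}
In both results all trajectories are safe, the origin is the only interior equilibrium, and the ROA does not depend on the nominal controller. The filter is not the quadratic program of \cite{wmp}, although that program can be used inside it. It relies on an offline \emph{anchor} controller. We prove that the anchor exists, but give a formula for it only in a special case. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\footnotesize
\caption{Guaranteed regions of attraction, each under the regularity assumptions of the paper concerned.}
\label{tab}
\begin{tabular}{llll}
\toprule
Paper & Compatibility & Feedback & Guaranteed ROA\\
\midrule
Theorem~\ref{th:roa} & Relaxed & Loc.\ Lipschitz on $\cB$ & Any compact part of $\cD$, up to volume $\varepsilon$\\
Theorem~\ref{th:dim} & Relaxed & Loc.\ Lipschitz on $\mathrm{Int}(\cB)$ & All but dimension $n-1$, if $\cD=\mathrm{Int}(\cB)$\\
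\cite{wmp} & Relaxed & Loc.\ Lipschitz on $\mathrm{Int}(\cB)$ & Sublevel sets disjoint from $\partial\cB$\\
\cite{mestres} & On a sublevel set & Lipschitz & Safe part of that sublevel set\\
\cite{quartz,ong} & Strict & Continuous off the origin & $\cB$\\
\cite{meng} & Near $\partial\cB$ & Possibly discontinuous & Safely null-controllable states\\
\bottomrule
\end{tabular}
\end{table}

The proofs merge controllers by giving one of them priority on a trapping region. This idea comes from patchy feedback \cite{ab} and from the problem of uniting controllers \cite{pp}. Density functions provide another way to merge finitely many given controllers, modulo sets of zero volume \cite{rantzer,rc,cmb}. We add two ingredients. Tilting the trapping region by a multiple of $V$ confines the losses to a neighbourhood of a set of dimension at most $n-1$. A freezing argument then allows infinitely many mergers while every trajectory remains safe.

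Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:filter} introduces the filter and proves the main results. Section~\ref{sec:design} treats explicit design, Section~\ref{sec:ex} shows by examples that the results are sharp, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\vol$ for Lebesgue measure. A \emph{cutoff} is a locally Lipschitz function with values in $[0,1]$. A \emph{blend} of two controllers $k_1,k_2$ is a controller $\chi k_1+(1-\chi)k_2$, where $\chi$ is a cutoff.

\subsection{Control Barrier \& Lyapunov Functions}
The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\cX,\quad u\in\cU .
\end{equation}
Here $\cX\subseteq\R^n$ is open and contains the origin, $\cU\subseteq\R^m$ is closed and convex, and $f,g$ are locally Lipschitz. For a differentiable function $h$, put $\dot h(x,u)=\mathcal L_fh(x)+\mathcal L_gh(x)u$. For a controller $k$, we abbreviate $\dot h(x,k(x))$ to $\dot h(x,k)$. Given $b,V:\cX\to\R$, define the following subsets of $\cX$:
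\[
\cB=\{b\ge0\},\quad \Omega=\{b>0\},\quad \partial\cB=\{b=0\},\quad
\cB_l=\cB\cap\{V\le l\},\quad \Omega_l=\Omega\cap\{V<l\}.
\]

\begin{defn}
A function $V$ that is positive definite on $\cB$ is a \emph{CLF} if there are a locally Lipschitz controller $u_V:\cB\to\cU$ and a positive definite function $\gamma$ with $\dot V(x,u_V)+\gamma(x)\le0$ on $\cB$.
\end{defn}

\begin{defn}[Relaxed compatibility \cite{wmp}]
The pair $(V,b)$ is \emph{relaxed compatible} if there is a locally Lipschitz controller $u_b:\cB\to\cU$ such that
\begin{equation}\label{eq:rc}
\dot b(x,u_b)\ge0\quad\text{and}\quad\dot V(x,u_b)\le0\qquad\forall x\in\partial\cB.
\end{equation}
\end{defn}

The first inequality in \eqref{eq:rc} is the only CBF property that we use.

\begin{assum}\label{ass}
The function $b$ is $C^1$, $b(0)>0$, and $\nabla b\ne0$ on $\partial\cB$. The function $V$ is a CLF with locally Lipschitz gradient, and every $\cB_l$ is compact. The pair $(V,b)$ is relaxed compatible.
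\end{assum}

Assumption~\ref{ass} is in force throughout. It gives $\Omega=\mathrm{Int}(\cB)$. We take $\gamma$ locally Lipschitz, as we may by choosing $\gamma=-\dot V(\cdot,u_V)$. If $\cB_l$ is compact only for $l<\bar l$, the results apply after replacing $\cX$ by $\{V<\bar l\}$ and $V$ by $V/(\bar l-V)$.

\begin{defn}
A locally Lipschitz controller $k:\Omega\to\cU$ is \emph{descending} if $\dot V(x,k)<0$ on $\Omega\setminus\{0\}$. It is \emph{safe} if every closed-loop solution from $\Omega$ exists and remains in $\Omega$ for all $t\ge0$.
\end{defn}

Blends of descending controllers are descending. Let $\phi^k_t$ be the closed-loop flow in $\Omega$. It is locally Lipschitz in $(t,x)$ on its open domain. The ROA $\cR(k)$ is the set of states whose solution stays in $\Omega$ and tends to $0$. For an open set $\cO\subseteq\Omega$, the set
\[
\Pre_k(\cO)=\{x\in\Omega:\ \phi_t^k(x)\in\cO\text{ for some }t\ge0\}
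\]
is open. By compactness we can fix $l_0>0$ with $\cB_{l_0}\subset\Omega$. If $k$ is descending, then the origin is asymptotically stable, and every solution that stays in a compact subset of $\Omega$ converges to it. In particular,
\[
\cR(k)=\Pre_k(\Omega_{l_0}).
\]
We use Kurzweil's converse theorem in the following form.

\begin{lem}[{\cite[Theorem 4.17]{khalil}}]\label{lem:conv}
If $k$ is descending, there is a smooth positive definite function $W:\cR(k)\to\R$ whose sublevel sets are compact subsets of $\cR(k)$, and such that $\dot W(x,k)<0$ on $\cR(k)\setminus\{0\}$.
\end{lem}

\subsection{Hausdorff Measure}
Let $\cH^s$ denote $s$-dimensional Hausdorff measure and $\dim$ Hausdorff dimension. For $s>0$, the Hausdorff \emph{content} is
\[
\cH^s_\infty(\cA)=\inf\Big\{\sum_{i=1}^\infty(\operatorname{diam}\cA_i)^s:\ \cA\subseteq\bigcup_{i=1}^\infty\cA_i\Big\}.
\]
It is countably subadditive and has the same null sets as $\cH^s$. A set of content less than $\varepsilon$ lies in an open set of content less than $\varepsilon$. If $\cH_\infty^s(\cA)<1$ and $s'\ge s$, then $\cH_\infty^{s'}(\cA)\le\cH_\infty^s(\cA)$. In $\R^n$ we have $\vol\le\cH^n_\infty$, and the two have the same null sets. Locally Lipschitz maps send $\cH^s$-null sets to $\cH^s$-null sets, and $\dim(\R\times\cA)\le1+\dim\cA$.

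\begin{lem}\label{lem:coarea}
Let $\Psi$ be a locally Lipschitz map from an open subset of $\R^n$ to $\R^2$. For almost every $y\in\R^2$, the fibre $\Psi^{-1}(y)$ is empty if $n=1$, and has dimension at most $n-2$ if $n\ge2$.
\end{lem}
\begin{proof}
For $n=1$ the image of $\Psi$ has zero area. For $n\ge2$, cover the domain by countably many compact balls $\cA$ contained in it. By the coarea formula \cite[Section 3.4]{eg}, $\int\cH^{n-2}(\cA\cap\Psi^{-1}(y))\,dy$ is the integral over $\cA$ of the Jacobian of $\Psi$, which is bounded. The integrand is therefore finite for almost every $y$.
\end{proof}

\section{Safety and Stability Filter}\label{sec:filter}

\subsection{Problem statement and motivating example}
Let $\pi:\cB\to\cU$ be a locally Lipschitz nominal controller. If it takes values outside $\cU$, we first project it onto $\cU$. We want to turn $\pi$ into a safe descending controller with as large an ROA as possible. The following set limits what can be achieved.

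\begin{defn}
The \emph{descent domain} $\cD$ consists of the states $x_0\in\Omega$ for which some measurable, locally bounded input $u:[0,\infty)\to\cU$ produces a solution of \eqref{eq:sys} from $x_0$ that stays in $\Omega$, has $V(x(t))$ nonincreasing, and tends to $0$.
\end{defn}

Every descending controller satisfies $\cR(k)\subseteq\cD$. Discontinuous, time-varying and hybrid controllers obey the same bound, as long as their solutions meet the requirements of this definition.

\begin{exmp}\label{ex:bench}
The benchmark used in \cite{wmp,mestres} is
\[
\dot x=x+u,\qquad \cU=\R^2,\qquad V(x)=\|x\|^2,\qquad b(x)=x_1^2+(x_2-4)^2-4.
\]
Assumption~\ref{ass} holds with $u_V=-2x$ and $u_b=-x$. The ROA certified in \cite{wmp} is $\{\|x\|<2\}$. At $z=(0,6)$, $\dot b\ge0$ forces $\dot V\ge0$, so sublevel sets free of incompatible points lie in $\{\|x\|<6\}$. Yet $\cD=\Omega$: rotate the state away from the obstacle at constant $\|x\|$ until it reaches the negative $x_2$-axis, and then move radially.

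The boundary also raises a question of regularity. On $\partial\cB$, the filter of \cite{wmp} returns the input closest to $\pi$ with $\dot b\ge0$ and $\dot V\le0$. Suppose that $x+\pi(x)=(1,0)$ near $z$. This velocity is feasible at $z$, so it is left unchanged. At nearby boundary points, a feasible velocity $w$ satisfies
\[
0\le x_2\dot b-(x_2-4)\dot V=8x_1w_1 .
\]
If $x_1<0$ then $w_1\le0$, and the closest feasible velocity is $0$. That filter is thus discontinuous at $z$.
\end{exmp}

Our filter has two stages. For $x\in\cB\setminus\{0\}$, $v\in\cU$ and $\eta\in[0,1)$, the first stage solves
\begin{equation}\label{eq:qp}
\theta^*=\mathop{\arg\min}_{\theta\in[0,1]}\ \tfrac12\theta^2
\quad\text{subject to}\quad
\dot V\big(x,(1-\theta)v+\theta u_V(x)\big)+\eta\gamma(x)\le0
\end{equation}
and returns $\kappa(x,v,\eta)=(1-\theta^*)v+\theta^*u_V(x)$. Following \cite{wmp}, we scale the decay rate by $\eta=\beta(b(x))$. Here $\beta:[0,\infty)\to[0,1)$ is locally Lipschitz and strictly increasing with $\beta(0)=0$, for instance $\beta=\tanh$.

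The second stage uses a safe descending controller $k$, called the \emph{anchor}, and a cutoff $\chi$ with compact support in $\cR(k)\setminus\{0\}$, called the \emph{gate}. The output is
\begin{equation}\label{eq:filter}
u^*(x)=\chi(x)\,\kappa\big(x,\pi(x),\beta(b(x))\big)+(1-\chi(x))\,k(x),
\end{equation}
where the first term is zero outside $\supp\chi$. The gate can equal $1$ on any prescribed compact subset of $\cR(k)\setminus\{0\}$. On that set, $u^*=\pi$ wherever $\pi$ satisfies the scaled CLF constraint.

\begin{thm}\label{th:feas}
Program \eqref{eq:qp} is feasible. The map $\kappa$ takes values in $\cU$, is locally Lipschitz in $(x,v,\eta)$, and equals $v$ whenever $\dot V(x,v)+\eta\gamma(x)\le0$. Moreover, there is a locally Lipschitz controller $k_0:\cB\to\cU$ that is descending and equals $u_b$ on $\partial\cB$.
\end{thm}
\begin{proof}
Put $F=\dot V(x,v)+\eta\gamma(x)$ and $E=-\dot V(x,u_V)-\eta\gamma(x)$. Then $E\ge(1-\eta)\gamma(x)>0$, and the constraint reads $(1-\theta)F\le\theta E$. Hence
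\[
\theta^*=\frac{F_+}{F_++E},
\]
which gives the claims about $\kappa$. Next take a cutoff $\psi$ with compact support in $\Omega$ that equals $1$ near the origin. Set $k_0(0)=u_V(0)$ and
\begin{equation}\label{eq:k0}
k_0(x)=\kappa\big(x,\ \psi(x)u_V(x)+(1-\psi(x))u_b(x),\ \beta(b(x))\big),\qquad x\ne0.
\end{equation}
Near the origin $k_0=u_V$, so $k_0$ is locally Lipschitz on $\cB$. On $\partial\cB$ we have $\beta(b)=0$, and \eqref{eq:rc} gives $k_0=u_b$. Finally, $\dot V(x,k_0)\le-\beta(b(x))\gamma(x)<0$ on $\Omega\setminus\{0\}$.
\end{proof}

\subsection{Continuity and Equilibrium Analysis}

We first check that controllers such as $k_0$ are safe.

\begin{lem}\label{lem:inv}
Let $k:\cB\to\cU$ be locally Lipschitz and descending, with $\dot b(x,k)\ge0$ on $\partial\cB$. Then solutions from $\cB$ are unique and stay in $\cB$ for all $t\ge0$, and $k$ is safe. If also $\dot V(x,k)<0$ on $\cB_l\cap\partial\cB$, then all solutions from $\cB_l$ tend to $0$.
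\end{lem}
\begin{proof}
Extend $f+gk$ to a locally Lipschitz field on $\cX$. Since $\nabla b\neq0$ and $\dot b\ge0$ on $\partial\cB$, Nagumo's theorem \cite{blanchini} shows that solutions cannot leave $\cB$. By continuity $\dot V(x,k)\le0$ on $\cB$. Each solution therefore stays in a compact set $\cB_l$ and exists for all $t\ge0$. The time-$t$ map is a homeomorphism between open sets, so it sends $\Omega$ onto an open subset of $\cB$. Such a subset lies in $\Omega$. The last claim follows from LaSalle's principle.
\end{proof}

Let $\fC_0$ be the family of descending controllers that agree with $k_0$ outside some compact subset of $\Omega$. It is closed under blends. Each member extends to a locally Lipschitz controller on $\cB$ that equals $u_b$ on $\partial\cB$, and is safe by Lemma~\ref{lem:inv}.

The next theorem reduces the analysis of the filter to that of its anchor.

\begin{thm}\label{th:filter}
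For every anchor $k$, gate $\chi$ and nominal controller $\pi$, the controller $u^*$ in \eqref{eq:filter} is safe and descending, and $\cR(u^*)=\cR(k)$. In particular, the origin is asymptotically stable and is the only equilibrium in $\Omega$. If $k$ satisfies the hypotheses of Lemma~\ref{lem:inv}, so does $u^*$.
\end{thm}
\begin{proof}
By Theorem~\ref{th:feas} and convexity, $u^*$ is descending. It equals $k$ outside the compact set $\supp\chi\subset\Omega$, which gives the last claim.

Let $W$ be given by Lemma~\ref{lem:conv} for $k$. For all large $c$ we have $\supp\chi\subset\{W<c\}$, so $\dot W(x,u^*)<0$ on $\{W=c\}$. The compact set $\{W\le c\}$ is then forward invariant under $u^*$, and hence lies in $\cR(u^*)$. These sets exhaust $\cR(k)$.

A solution for $k$ that starts in $\Omega\setminus\cR(k)$ never enters $\cR(k)$, so it avoids $\supp\chi$. It is therefore also the solution for $u^*$. It stays in $\Omega$ for all time and does not tend to $0$.
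\end{proof}

The proof uses only that the first stage is $\cU$-valued, locally Lipschitz and strictly decreases $V$ on $\Omega\setminus\{0\}$. When $\cU=\R^m$, the filter of \cite{wmp} has these properties under the hypotheses stated there. It can then replace $\kappa$ in \eqref{eq:filter}, and it acts unchanged on $\{\chi=1\}$.

\subsection{Region of Attraction}

We begin by converting a single open-loop trajectory into feedback.

\begin{lem}\label{lem:point}
For every $x_0\in\cD$ there is $k\in\fC_0$ with $x_0\in\cR(k)$. Hence $\cD=\bigcup_{k\in\fC_0}\cR(k)$, and $\cD$ is open.
\end{lem}
\begin{proof}
If $V(x_0)<l_0$, take $k=k_0$. Otherwise let $u(\cdot)$ and $x(\cdot)$ be as in the definition of $\cD$, and choose $T$ with $V(x(T))=l_0/2$. The arc $x([0,T])$ is a compact subset of $\Omega\setminus\{0\}$. Put
\[
\Phi(y,v,\eta)=f(y)+g(y)\kappa(y,v,\eta).
\]
Since $\dot V(x(t),u(t))\le0$ for almost every $t$, we have $\dot x=\Phi(x,u,0)$ almost everywhere.

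For $j\ge2$ let $u_j(t)=j\int_t^{t+1/j}u(\sigma)\,d\sigma$. On $[0,T]$ these functions are Lipschitz, uniformly bounded and $\cU$-valued, and they converge to $u$ in $L^1$. Let $y_j$ solve
\[
\dot y=\Phi(y,u_j(t),1/j),\qquad y(0)=x_0 .
\]
The map $\Phi$ is locally Lipschitz. By Gronwall's inequality, $y_j$ exists on $[0,T]$ for large $j$ and converges uniformly to $x(\cdot)$. Fix $j$ with $y_j([0,T])\subset\Omega\setminus\{0\}$ and $V(y_j(T))<l_0$.

The function $t\mapsto V(y_j(t))$ is $C^1$, with derivative at most $-\gamma(y_j(t))/j<0$. It has a Lipschitz inverse $\tau$, which we extend to $\R$ by constants. The controller
\[
\hat k(y)=\kappa\big(y,\,u_j(\tau(V(y))),\,1/j\big)
\]
is locally Lipschitz, satisfies $\dot V(y,\hat k)<0$ on $\Omega\setminus\{0\}$, and has $y_j$ as a closed-loop solution. Take a cutoff $\psi$ with compact support in $\Omega\setminus\{0\}$ that equals $1$ on $y_j([0,T])$. Then $k=\psi\hat k+(1-\psi)k_0$ belongs to $\fC_0$ and drives $x_0$ into $\Omega_{l_0}$.
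\end{proof}

The union of two ROAs need not be contained in any single ROA, since it may encircle an obstacle. The next lemma shows that only a thin set has to be given up.

\begin{lem}[Merging]\label{lem:merge}
Let $k_1,k_2$ be descending and let $\cK\subset\Pre_{k_2}(\cR(k_1))$ be compact. Let $p\in\cK$, $s>n-1$ and $\varepsilon>0$. Then some blend $k$ of $k_1$ and $k_2$ satisfies $p\in\cR(k)$ and $\cH^s_\infty(\cK\setminus\cR(k))<\varepsilon$.
\end{lem}
\begin{proof}
Write $\phi=\phi^{k_2}$, and let $W$ be given by Lemma~\ref{lem:conv} for $k_1$. Level and sublevel sets in this proof are taken in $\cR(k_1)$.

\emph{Step 1: Choice of a trapping region.}
For $\lambda\in(0,1)$, the function $W_\lambda=W+\lambda V$ has compact sublevel sets, and $\dot W_\lambda(x,k_1)<0$ for $x\ne0$. On $\cR(k_1)\setminus\{0\}$ define the locally Lipschitz maps
\[
\Lambda(x)=-\frac{\dot W(x,k_2)}{\dot V(x,k_2)},\qquad
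\Psi(x)=\big(\Lambda(x),\ W(x)+\Lambda(x)V(x)\big).
\]
For $c>0$, the set where $f+gk_2$ is tangent to $\{W_\lambda=c\}$ is a fibre of $\Psi$:
\[
\cT=\{x:\ W_\lambda(x)=c,\ \dot W_\lambda(x,k_2)=0\}=\Psi^{-1}(\lambda,c).
\]
Let $\cN$ be the set of states whose forward trajectory under $k_2$ meets $\cT$. It is the image of a subset of $\R\times\cT$ under $(t,z)\mapsto\phi_{-t}(z)$. By Lemma~\ref{lem:coarea}, $\cH^s(\cN)=0$ for almost every $(\lambda,c)$. Also $p\notin\cN$ for almost every $(\lambda,c)$, because the locally Lipschitz curve $t\mapsto\Psi(\phi_t(p))$, where defined, has zero area.

The open sets $\Pre_{k_2}(\{W+V<c\})$ increase with $c$ and cover $\cK$, so they contain $\cK$ for all large $c$. Fix such a $c$ and a $\lambda\in(0,1)$ for which $\cH^s(\cN)=0$ and $p\notin\cN$. Every trajectory of $k_2$ from $\cK$ then meets
\[
\cP=\{W_\lambda\le c\}.
\]
The set $\{W_\lambda=c\}$ is a $C^1$ hypersurface, since $\dot W_\lambda(x,k_1)\ne0$ on it. Hence $\cN'=\cN\cup\{W_\lambda=c\}$ is $\cH^s$-null.

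\emph{Step 2: Blending in a thin layer.}
For $\delta>0$, let $k^\delta$ be a blend that equals $k_1$ on $\cP$ and $k_2$ outside $\{W_\lambda\le c+\delta\}$. Since $\cP$ is forward invariant under $k_1$, we have $\cP\subset\cR(k^\delta)$. We claim that each $x\in\cK\setminus\cN'$ has a neighbourhood that lies in $\cR(k^\delta)$ for all small $\delta$.

If $x\in\cP$, the set $\{W_\lambda<c\}$ is such a neighbourhood. Otherwise let $t_0>0$ be the first time at which $\phi_t(x)\in\cP$, and put $z=\phi_{t_0}(x)$. Then $W_\lambda(z)=c$ and $\dot W_\lambda(z,k_2)\le0$. The inequality is strict because $x\notin\cN$. Hence there are $r,a,M>0$ such that the closed ball of radius $r$ about $z$ lies in $\cR(k_1)$, and on this ball
\[
\dot W_\lambda(\cdot,k_i)\le-a,\qquad\|f+gk_i\|\le M,\qquad i=1,2.
\]
Every blend satisfies the same bounds. Consider the open neighbourhood of $z$ given by
\[
\cO_z=\big\{y:\ \|y-z\|+(M/a)\,|W_\lambda(y)-c|<r\big\}.
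\]
From $y\in\cO_z\setminus\cP$, the solution for $k^\delta$ reaches $\cP$ within time $(W_\lambda(y)-c)/a$, before it can leave the ball. Thus $\cO_z\subset\cR(k^\delta)$ for every $\delta$.

Choose $t_1\in(0,t_0)$ with $\phi_{t_1}(x)\in\cO_z$. Then choose a compact neighbourhood $\cA$ of $x$ such that $\phi_{t_1}(\cA)\subset\cO_z$ and the compact tube $\phi_{[0,t_1]}(\cA)$ misses $\cP$. The compact sets $\{W_\lambda\le c+\delta\}$ decrease to $\cP$, so they miss the tube for small $\delta$. For such $\delta$ we have $k^\delta=k_2$ on the tube, and hence $\cA\subset\cR(k^\delta)$. This proves the claim.

\emph{Step 3: Compactness.}
Take an open set $\cN''\supseteq\cN'$ with $\cH_\infty^s(\cN'')<\varepsilon$. Finitely many neighbourhoods from Step~2 cover $\cK\setminus\cN''$, so this set lies in $\cR(k^\delta)$ for small $\delta$. The same holds for $p$, because either $p\in\cP$ or $p\notin\cN'$.
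\end{proof}

\begin{lem}\label{lem:family}
Let $\fC$ be a nonempty family of descending controllers that is closed under blends, and let $\cG=\bigcup_{k\in\fC}\cR(k)$.
\begin{enumerate}
\item[(i)] $\Pre_k(\cG)\subseteq\cG$ for every $k\in\fC$.
\item[(ii)] For every compact $\cK\subset\cG$, $s>n-1$ and $\varepsilon>0$, some $k\in\fC$ satisfies $\cH^s_\infty(\cK\setminus\cR(k))<\varepsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) A point $p\in\Pre_k(\cG)$ lies in $\Pre_k(\cR(k_1))$ for some $k_1\in\fC$. Apply Lemma~\ref{lem:merge} with $\cK=\{p\}$.

(ii) Cover $\cK$ by $\cR(k_1),\dots,\cR(k_r)$ with $k_i\in\fC$, and use induction on $r$. The case $r=1$ is immediate. For $r>1$, apply the induction hypothesis to the compact set $\cK\setminus\cR(k_r)$. This gives $k'\in\fC$ and an open set $\cN$ with $\cH^s_\infty(\cN)<\varepsilon/2$ such that
\[
\cK\setminus\cN\subset\cR(k')\cup\cR(k_r)\subseteq\Pre_{k'}(\cR(k_r)).
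\]
The second inclusion holds because $\cR(k_r)$ is a neighbourhood of the origin. If $\cK\setminus\cN$ is empty, we are done. Otherwise apply Lemma~\ref{lem:merge} to it with tolerance $\varepsilon/2$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{th:roa}
Let Assumption~\ref{ass} hold. Let $\cK\subset\cD$ be compact, $s>n-1$ and $\varepsilon>0$. There is an anchor such that, for every gate and every nominal controller, the filter \eqref{eq:filter} has the following properties.
\begin{enumerate}
\item[(i)] It is descending and locally Lipschitz on all of $\cB$. Both $\cB$ and $\Omega$ are forward invariant.
\item[(ii)] $\cR(u^*)\subseteq\cD$ and $\cH^s_\infty(\cK\setminus\cR(u^*))<\varepsilon$.
\item[(iii)] All solutions from $\cB_l$ tend to $0$ whenever $\dot V(x,u_b)<0$ on $\cB_l\cap\partial\cB$, and in particular whenever $\cB_l\cap\partial\cB=\emptyset$.
\end{enumerate}
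\end{thm}
\begin{proof}
By Lemma~\ref{lem:point}, the family $\fC_0$ has $\cG=\cD$. Choose the anchor $k\in\fC_0$ by Lemma~\ref{lem:family}(ii). Since $u^*=u_b$ on $\partial\cB$, the claims follow from Theorem~\ref{th:filter} and Lemma~\ref{lem:inv}.
\end{proof}

Taking $s=n$ and using inner regularity of Lebesgue measure, we can arrange
\[
\vol\big((\cD\cap\cB_l)\setminus\cR(u^*)\big)<\varepsilon
\]
for any given $l$ and $\varepsilon$. Part (iii) contains the ROA guarantee of \cite{wmp}. Relaxed compatibility is also necessary for (i), since any controller with those properties satisfies \eqref{eq:rc}.

\subsection{Almost Global Convergence}

We cannot simply let $\varepsilon\to0$ in Theorem~\ref{th:roa}, because the blending layers shrink and the Lipschitz constants may blow up. Instead, we freeze the anchor on larger and larger compact sets and improve it only outside them. Let
\[
I=\{s>n-1:\ \cH^s(\Omega\setminus\cD)=0\},
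\]
which contains $(n,\infty)$. Call a set \emph{negligible} if it is $\cH^s$-null for every $s\in I$. Countable unions and locally Lipschitz images of negligible sets are negligible. The key fact is that freezing costs only a negligible set.

\begin{lem}[Freezing]\label{lem:freeze}
Let $\bar k\in\fC_0$ and let $\cK\subset\Omega$ be compact. Put
\[
\fC=\{k\in\fC_0:\ k=\bar k\text{ on }\cK\},\qquad\cG=\bigcup_{k\in\fC}\cR(k).
\]
Then $\Omega\setminus\cG$ is negligible.
\end{lem}
\begin{proof}
The family $\fC$ is closed under blends. We first show that, for $k\in\fC$ and open $\cO\subseteq\Omega$,
\begin{equation}\label{eq:pull}
\cO\setminus\cG\text{ negligible}\quad\Longrightarrow\quad\Pre_k(\cO)\setminus\cG\text{ negligible}.
\end{equation}
Let $x\in\Pre_k(\cO)\setminus\cG$. Then $\phi_t^k(x)\in\cO$ for some rational $t\ge0$, and $\phi_t^k(x)\notin\cG$ by Lemma~\ref{lem:family}(i). So $x$ lies in the image of $\cO\setminus\cG$ under one of countably many locally Lipschitz maps $\phi^k_{-t}$. This proves \eqref{eq:pull}.

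Let $L$ be the supremum of those $l$ for which $\Omega_l\setminus\cG$ is negligible. Then $L\ge l_0$, and we must show that $L=\infty$. Suppose that $L<\infty$. The set $\Omega_L\setminus\cG$ is a countable union of negligible sets. Put $\cO=\Pre_{\bar k}(\Omega_L)$. By \eqref{eq:pull}, $\cO\setminus\cG$ is negligible. Since $\bar k$ is descending, $\cO$ contains every $x\in\Omega$ with $V(x)\le L$.

Take a cutoff $\psi$ with compact support in $\Omega$ that equals $1$ on $\cK$. We have $V>L$ on the compact set $\supp\psi\setminus\cO$. Hence, for some $\delta>0$,
\begin{equation}\label{eq:slab}
\supp\psi\cap\Omega_{L+\delta}\subseteq\cO .
\end{equation}
Let $x\in\cD\cap\Omega_{L+\delta}$. Choose $k_x\in\fC_0$ with $x\in\cR(k_x)$ by Lemma~\ref{lem:point}, and set
\[
k_x'=\psi\bar k+(1-\psi)k_x\in\fC .
\]
The solution for $k_x'$ from $x$ stays in $\Omega_{L+\delta}$. If it meets $\supp\psi$, it meets $\cO$ by \eqref{eq:slab}. If it does not, it is also the solution for $k_x$, and it enters $\Omega_{l_0}\subseteq\cO$. In both cases $x\in\Pre_{k_x'}(\cO)$.

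The open sets $\Pre_{k_x'}(\cO)$ therefore cover $\cD\cap\Omega_{L+\delta}$, and countably many of them suffice. By \eqref{eq:pull}, $(\cD\cap\Omega_{L+\delta})\setminus\cG$ is negligible. So is $\Omega\setminus\cD$, by the definition of $I$. Hence $\Omega_{L+\delta}\setminus\cG$ is negligible, which contradicts the choice of $L$.
\end{proof}

\begin{thm}\label{th:dim}
Let Assumption~\ref{ass} hold. There is an anchor such that, for every gate and every nominal controller, the filter \eqref{eq:filter} is locally Lipschitz on $\Omega$, safe and descending, and
\begin{equation}\label{eq:iff}
\cH^s\big(\Omega\setminus\cR(u^*)\big)=0\iff\cH^s(\Omega\setminus\cD)=0\qquad\text{for every }s>n-1.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] A safe descending controller that attracts almost every state of $\Omega$ exists if and only if $\vol(\Omega\setminus\cD)=0$.
\item[(ii)] $\dim(\Omega\setminus\cR(u^*))\le\max\{n-1,\ \dim(\Omega\setminus\cD)\}$. If $\cD=\Omega$, the non-convergent states form a relatively closed subset of $\Omega$ of dimension at most $n-1$.
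\end{enumerate}
\end{thm}
\begin{proof}
The forward implication in \eqref{eq:iff} follows from $\cR(u^*)\subseteq\cD$. Statements (i) and (ii) follow from \eqref{eq:iff} and the same inclusion for arbitrary descending controllers. By Theorem~\ref{th:filter}, it remains to construct a safe descending controller $k$ for which $\Omega\setminus\cR(k)$ is negligible.

Choose $s_1\ge s_2\ge\cdots$ in $I$ such that each $s\in I$ satisfies $s\ge s_i$ for large $i$. Choose compact sets $\cQ_i\subset\mathrm{Int}(\cQ_{i+1})$ with union $\Omega$. Starting from $k_0$ and $\cK_0=\emptyset$, we define $k_i\in\fC_0$ and compact sets $\cK_i\subset\Omega$ recursively.

Apply Lemma~\ref{lem:freeze} to $k_{i-1}$ and $\cK_{i-1}$, and let $\fC$ and $\cG$ be as in that lemma. Cover $\Omega\setminus\cG$ by an open set of $s_i$-dimensional content less than $1/(2i)$. The part of $\cQ_i$ outside this set is a compact subset of $\cG$. Apply Lemma~\ref{lem:family}(ii) to it with tolerance $1/(2i)$. We obtain $k_i\in\fC_0$ and an open set $\cN_i$ with
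\[
k_i=k_{i-1}\text{ on }\cK_{i-1},\qquad
\cH_\infty^{s_i}(\cN_i)<1/i,\qquad
\cQ_i\setminus\cN_i\subset\cR(k_i).
\]
The open sets $\{x:\phi_t^{k_i}(x)\in\Omega_{l_0}\}$ increase with $t$ and cover $\cR(k_i)$. By compactness there is $T_i\ge i$ with $\phi^{k_i}_{T_i}(\cQ_i\setminus\cN_i)\subset\Omega_{l_0}$. Set
\[
\cK_i=\cK_{i-1}\cup\phi^{k_i}_{[0,T_i]}(\cQ_i).
\]
This is a compact subset of $\Omega$, because $k_i$ is safe.

All later controllers agree with $k_i$ on $\cK_i\supseteq\cQ_i$. Setting $k=k_i$ on $\cK_i$ therefore defines a locally Lipschitz, descending controller on $\Omega$. From $\cQ_i$, the solutions for $k$ and $k_i$ coincide on $[0,T_i]$. Since $T_i\to\infty$, the controller $k$ is safe. Moreover, $\cQ_i\setminus\cN_i\subset\cR(k)$. For $s\in I$, fixed $j$ and all large $i$, it follows that
\[
\cH^s_\infty(\cQ_j\setminus\cR(k))\le\cH^s_\infty(\cN_i)\le\cH^{s_i}_\infty(\cN_i)<1/i .
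\]
Each $\cQ_j\setminus\cR(k)$ is thus $\cH^s$-null, and so is $\Omega\setminus\cR(k)$.
\end{proof}

\section{Anchor \& CBF Design and Verification}\label{sec:design}

The anchors above are built from converse Lyapunov functions. We now give a checkable condition under which an explicit anchor is both locally Lipschitz on $\cB$ and almost globally stabilizing. The idea is to add a descent term tangent to $\partial\cB$ that expands volume wherever trajectories could stall. Positive divergence is used here as in Rantzer's criterion \cite{rantzer}. The condition plays the role of the curvature conditions in \cite{kr,reis2}, but does not require isolated equilibria.

\begin{thm}\label{th:explicit}
Let Assumption~\ref{ass} hold with $\cU=\R^m$, $g\in C^1$ and $V\in C^2$. Let $Q:\cX\to\R^{m\times m}$ be $C^1$, symmetric and positive semidefinite, with $\mathcal L_gb\,Q=0$ on $\partial\cB$. Suppose that
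\[
\cZ=\{x\in\partial\cB:\ \dot b(x,u_b)=0,\ \dot V(x,u_b)=0,\ Q\,\mathcal L_gV^\top=0\}
\]
is compact and that
\begin{equation}\label{eq:div}
\dv\big(g\,Q\,\mathcal L_gV^\top\big)<0\quad\text{on }\cZ .
\end{equation}
Let $k_0$ be given by \eqref{eq:k0}. Then, for all large $M>0$, the controller
\[
k_M=k_0-M\,Q\,\mathcal L_gV^\top
\]
is locally Lipschitz on $\cB$, safe and descending, and $\vol(\Omega\setminus\cR(k_M))=0$.
\end{thm}
\begin{proof}
We have $\dot b(x,k_M)=\dot b(x,u_b)\ge0$ on $\partial\cB$, and
\begin{equation}\label{eq:vdot}
\dot V(x,k_M)=\dot V(x,k_0)-M\,\mathcal L_gV\,Q\,\mathcal L_gV^\top .
\end{equation}
So $k_M$ is descending and Lemma~\ref{lem:inv} applies.

Let $x\in\Omega\setminus\cR(k_M)$. Its $\omega$-limit set in $\cB$ is nonempty, compact and invariant, excludes the origin, and has $\dot V=0$. It therefore lies in $\partial\cB$, and both terms of \eqref{eq:vdot} vanish on it. Invariance also gives $\dot b=0$ there. Hence it lies in $\cZ$.

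Choose an open set $\cN\supseteq\cZ$, with compact closure in $\cX$, on which the divergence in \eqref{eq:div} is at most $-a<0$. Let $\ell$ be a Lipschitz constant of $f+gk_0$ on $\mathrm{cl}(\cN)\cap\cB$. For $M\ge(n\ell+1)/a$, the closed-loop field has divergence at least $1$ almost everywhere in $\cN\cap\Omega$.

Let $\cS$ be the Borel set of states whose forward trajectory stays in $\cN\cap\Omega$. Take a compact set $\cS'\subseteq\cS$ and $t>0$, and mollify the field near the compact tube $\phi^{k_M}_{[0,t]}(\cS')$. For a fine enough mollification, the trajectories from $\cS'$ stay up to time $t$ in a part of $\cN\cap\Omega$ where the mollified field has divergence at least $1$. Liouville's formula gives $e^t\vol(\cS')\le\vol(\cN)$. Since $t$ and $\cS'$ are arbitrary, $\vol(\cS)=0$.

Every solution from $\Omega\setminus\cR(k_M)$ approaches $\cZ$, so it lies in $\cS$ at some integer time. Hence $\Omega\setminus\cR(k_M)$ is covered by countably many locally Lipschitz images of $\cS$.
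\end{proof}

Theorem~\ref{th:roa} also bears on the design of the CBF. Suppose that we only need safety on a compact set, with the CLF unchanged. Then strict compatibility costs arbitrarily little volume within $\cD$.

\begin{cor}
Under Assumption~\ref{ass}, let $\cK\subset\cD$ be compact and $\varepsilon>0$. There are a descending controller $k$ and a smooth function $\tilde b$ on $\cR(k)$ such that $\tilde\cB=\{\tilde b\ge0\}$ is a compact neighbourhood of the origin, $\vol(\cK\setminus\tilde\cB)<\varepsilon$, and
\[
\dot V(x,k)<0\quad\text{and}\quad\dot{\tilde b}(x,k)>0\qquad\forall x\in\tilde\cB\setminus\{0\}.
\]
\end{cor}
\begin{proof}
Let $k$ be the anchor of Theorem~\ref{th:roa} with $s=n$, and let $W$ be given by Lemma~\ref{lem:conv}. The sets $\{W\le c\}$ increase to $\cR(k)$, so $\tilde b=c-W$ works for large $c$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Benchmark Case}

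\emph{An explicit anchor.} In Example~\ref{ex:bench}, put
\[
h(x)=(4x_2-\|x\|^2)_+,\qquad u_b(x)=-(1+h(x))\,x,\qquad w(x)=(4-x_2,\ x_1)^\top,\qquad Q=ww^\top .
\]
Then $\dot b(x,u_b)=2h^2$, $\dot V(x,u_b)=-2h\|x\|^2$ and $\mathcal L_gb\,Q=0$. The field $Q\,\mathcal L_gV^\top=8x_1w$ vanishes on $\partial\cB$ only at $(0,2)$ and $(0,6)$. Since $h(0,2)=4$ and $h(0,6)=0$, we get $\cZ=\{(0,6)\}$. At this point $\dv(8x_1w)=8(4-x_2)=-16$. By Theorems~\ref{th:filter} and \ref{th:explicit}, the filter with anchor $k_M$ is locally Lipschitz on $\cB$ and attracts almost every safe state, for large $M$ and every nominal controller.

\medskip
\emph{The dimension $n-1$ is optimal.} Consider $\dot x=x+u$ in $\R^n$, $n\ge2$, with $V=\|x\|^2$ and the same formula for $b$. We can first steer $x_3,\dots,x_n$ to zero, so again $\cD=\Omega$.

Let $k$ be any descending controller. Its flow carries every compact subset of $\cR(k)$ into a small ball about the origin. Every loop in $\cR(k)$ is therefore contractible in $\Omega$. Now consider the Lipschitz map
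\[
x\mapsto\Big(\sqrt{x_1^2+(x_2-4)^2},\ x_3,\dots,x_n\Big)
\]
from $\Omega$ onto $(2,\infty)\times\R^{n-2}$. Each fibre is a circle around the obstacle, so it meets $\Omega\setminus\cR(k)$. Hence $\cH^{n-1}(\Omega\setminus\cR(k))=\infty$, and \eqref{eq:iff} fails at $s=n-1$.

\subsection{Polynomial Systems}

\emph{Theorem~\ref{th:dim} does not extend to the boundary.} Let $\cX=\cU=\R^2$, $z=(2,-1)$, and
\[
b=x_2+1,\qquad V=\tfrac12x_1^2+\tfrac12(x_1+x_2)^2,\qquad
\dot x_1=b\,x_1+\|x-z\|^2u_1,\qquad\dot x_2=u_2 .
\]
Relaxed compatibility holds with $u_b=0$. Away from $z$, a smooth feedback produces $\dot x=-x$. Near $z$, the input $(0,-1)$ gives $\dot V<0$. Joining the two with a cutoff yields $u_V$, so Assumption~\ref{ass} holds. The motion $\dot x=-x$ also shows that $\cD=\Omega$.

Let $k$ be descending with $\|k\|\le M$ on $\Omega_{7/2}$ for some $M>0$. Put $\delta=\min\{1,2/M\}$ and
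\[
\cS=\{x\in\Omega:\ x_1>2,\ V(x)<5/2+\delta\}.
\]
This open set is nonempty, because $V(z)=5/2$. A trajectory in $\Omega$ can leave $\cS$ only through a point with $x_1=2$ and $V<5/2+\delta$. At such a point $V\ge5/2+b$, so $0<b<\delta$ and
\[
\dot x_1\ge b\,(2-Mb)>0 .
\]
No trajectory leaves, and $\cS\cap\cR(k)=\emptyset$. Every descending controller that is continuous on $\cB$ thus loses an open set, although Theorem~\ref{th:dim} provides one on $\Omega$ that loses a set of dimension at most $1$.

\medskip
\emph{If $\cD$ is not of full measure, a loss of volume inside $\cD$ can be unavoidable.} Take $V$ and $b$ from Example~\ref{ex:bench}, and
\[
\dot x=-(b+u_1)\,x+b\,u_2\,(x_2,\,-x_1)^\top,\qquad\cU=[0,1]\times[-1,1].
\]
Assumption~\ref{ass} holds with $u_b=0$ and $u_V=(1,0)$. Write $x=(r\sin\vartheta,r\cos\vartheta)$. Then $\dot r=-(b+u_1)r$ and $\dot\vartheta=bu_2$, so $|\dot\vartheta|\le-\frac{d}{dt}\ln r$ in $\Omega$.

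Let $\cS=\{6<r<6.1,\ |\vartheta|<0.1\}$. A trajectory from $\cS$ that reached $r=5$ within $\Omega$ would have $|\vartheta|<0.1+\ln1.22<0.3$ there. This gives $b=37-40\cos\vartheta<0$, a contradiction. Hence $\cS\cap\cD=\emptyset$.

On the other hand, $\{r>6e\}\subset\cD$. The obstacle lies in the sector $|\vartheta|\le\pi/6$. An input $(0,\pm1)$ turns the state out of this sector while $r>6$, and $(1,0)$ then moves it radially to the origin.

Under any descending controller $k$, a backward trajectory from $\cS$ has $r$ growing at rate at least $((r-4)^2-4)r$, so it reaches $\{r>6e\}$. The set $\Pre_k(\cS)\cap\{r>6e\}$ is therefore a nonempty open subset of $\cD\setminus\cR(k)$. Thus no descending controller attracts almost all of $\cD$, even without any regularity at $\partial\cB$.

\section{Conclusion}\label{sec:con}

For a proper CLF and a regular boundary, relaxed compatibility allows a safe and stable filter to approach the open-loop limit $\cD$, under convex input constraints and for every nominal controller. With Lipschitz continuity on the closed safe set, any compact part of $\cD$ is attracted up to arbitrarily small volume. With Lipschitz continuity in the interior, almost global convergence with $V$ decreasing is possible exactly when $\cD$ has full measure. When $\cD$ is the whole interior, the exceptional set can be reduced to dimension $n-1$, and in general no further. Two questions remain open: how to compute the anchor efficiently in general, and exactly when almost global convergence can be combined with Lipschitz continuity up to the boundary.

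\end{document}
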